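\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\gd}{\mathsf{d}}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Perturbed Binary Classes and Tight Covering Bounds\\ for the Gapped Scale-Sensitive Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

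\begin{document}
\maketitle

\begin{abstract}
A tiny perturbation of a binary class does not affect its covering numbers at constant scale, but it can lower its gapped dimension. We ask how much complexity can be hidden in this way. At polynomial precision, the largest number of binary patterns on $n$ points compatible with gapped dimension $d$ is $\exp(\Theta(d\log^2(n/d)))$. The squared logarithm in the covering bounds of \cite{AB00,JPR25} is therefore necessary, however much the covering radius exceeds the gap. The same construction determines the worst-case $L_2$ entropy, offset Rademacher complexity and transductive regret. A second construction shows that the fat-shattering dimension can exceed the gapped dimension by more than one logarithm of the precision.
\end{abstract}

\section{Introduction}

By the Sauer--Shelah lemma, a binary class of VC dimension $d$ has $n^{O(d)}$ patterns on $n$ points. For real-valued classes, covering numbers are controlled in a similar way by the scale-sensitive, or fat-shattering, dimension $\vc(\cF,\alpha)$ \cite{KS94,ABCH97}. Anthony and Bartlett \cite{AB00} introduced a stricter form of shattering, which Jia, Polyanskiy and Rakhlin \cite{JPR25} developed into a tool for lower bounds in regression. Each shattered point receives two target values at least $\alpha$ apart, and every selection of targets must be matched by some function up to precision $\beta$. The resulting \emph{gapped dimension} $\gd(\cF,\alpha,\beta)$ satisfies \cite[Proposition~1]{JPR25}
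\begin{equation}\label{eq:known}
\log\cN_\infty(\cF,x_{1:n},\alpha+\beta)\le 16\,\gd(\cF,\alpha,\beta)\log^2(2en/\beta).
\end{equation}

The two sides of \eqref{eq:known} respond differently to small changes in $\cF$. Take a $\{0,1\}$-valued class and move every value by a tiny amount, along a grid of $M$ points with spacing $3\beta$. Covering numbers at constant scale still count the binary patterns. The gapped dimension, however, sees the low-order digits and may collapse. This suggests a question:
\begin{center}
\emph{How many patterns can a binary class have if some perturbation of it has gapped dimension $d$?}
\end{center}

There are good reasons to guess $(nM)^{O(d)}$. Writing the name of each function into its values, as in \cite[Proposition~4]{JPR25}, hides only $M$ functions per unit of dimension. If any two distinct values may serve as targets, the bound $(nM)^{O(d)}$ is Natarajan's lemma \cite{Nat89}. The same bound holds for the sequential gapped dimension \cite[Lemma~3]{JPR25}. Finally, for the fat-shattering dimension, the exponent of $\log n$ tends to $1$ as the ratio of the covering radius to the shattering scale grows \cite{RV06}, and here that ratio is as large as we please.

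We show that the guess is wrong. When $M$ is polynomial in $n/d$, the answer is
\[
\exp\big(\Theta(d\log^2(n/d))\big)
\]
(Theorem~\ref{thm:patterns}). Hence \eqref{eq:known} is tight at the precision $\beta=\alpha/(40n)$ used for transductive regression in \cite{JPR25}, even for gap $\alpha=1/n$ and covering radius $1/3$ (Theorem~\ref{thm:real}). In particular its exponent $2$ cannot be reduced, a point left unresolved in \cite{JPR25}. We also show that a perturbation can hide a full cube whose dimension is of larger order than $\log M$. Thus $\vc$ is not bounded by $O(\gd\log(1/\beta))$ (Theorem~\ref{thm:cube}), although we do not determine the exact order in this comparison.

The idea behind the main construction is short. Consider $k$ blocks of $q$ points, and the binary functions that equal $1$ at exactly one ``hot'' point of each block. To prevent two points in different blocks from being shattered, it suffices that the low-order digits at one of them rule out that the other is hot. Recording the hot points takes $\log_2q$ bits per block, which is no better than naming the function. Instead, hash positions to infinite bit strings. Each point counts how many hash bits distinguish it from the hot point of its \emph{own} block, and records that many hash bits of the hot point of the \emph{other} block. Of any two points, the one with the longer record then rules out the other. With an independent hash for each pair of blocks, a record averages two bits per block. So $O(k)$ bits hide $q^k$ patterns, for $q$ as large as $2^k$.

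The closest earlier lower bounds concern different dimensions. Entropy of order $\log^2n$ is necessary for disambiguating partial concept classes \cite{AHHM21,Pab26,AHMW26}. Entropy of order $\log^{2-o(1)}n$ is necessary for the fat-shattering dimension at radii just below the critical scale \cite{AMMSW26}, but by \cite{RV06} this cannot persist at large radii. The multiclass examples in \cite{Pab26} use a fresh label for every function, so they have no more functions than labels.

Our constructions do not rely on these results, but some ingredients have precedents. The configuration excluded in the first one is a relative of the alternating rectangle in the grid Ramsey problem, which is avoided in \cite{CFLS15} by random hashing of fixed length. The parity argument in the second one is that of the CHSH inequality and the Popescu--Rohrlich box \cite{CHSH69,PR94}. Letting one stored parity serve an input-dependent group of indices is in the spirit of \cite{PRS97}.

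\paragraph{Organization} Section~\ref{sec:integer} answers the question for finite label sets, and Section~\ref{sec:real} transfers the answer to real-valued classes. Section~\ref{sec:fat} compares the gapped and fat-shattering dimensions. Section~\ref{sec:offset} treats offset Rademacher complexity and transductive regression. Section~\ref{sec:seq} contrasts these results with the sequential theory. Proofs are in Appendix~\ref{app}.

\paragraph{Notation} We write $[M]=\{1,\dots,M\}$ and $x_{1:n}=(x_1,\dots,x_n)$. Logarithms are natural unless a base is shown. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

\section{Gapped Dimensions of Perturbed Binary Classes}\label{sec:main}

\subsection{Finite Label Sets}\label{sec:integer}

Let $(\cY,\fc)$ be a metric space of labels, and let $\cF\subseteq\cY^\cX$ be nonempty.

\begin{definition}[Gapped Dimension \cite{AB00,JPR25}]
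Fix $\alpha>0$ and $\beta\ge0$. A set $\{x_1,\dots,x_d\}\subseteq\cX$ is $(\alpha,\beta)$-shattered by $\cF$ if there are targets $s_t[0],s_t[1]\in\cY$, $t\in[d]$, such that:
\begin{enumerate}
\item $\fc(s_t[0],s_t[1])\ge\alpha$ for all $t$;
\item each $\sigma\in\{0,1\}^d$ admits an $f\in\cF$ with $\fc(f(x_t),s_t[\sigma_t])\le\beta$ for all $t$.
\end{enumerate}
The largest size of such a set is $\gd(\cF,\alpha,\beta)$. For finite $\cY$ we put $\gd(\cF,\alpha)=\gd(\cF,\alpha,0)$.
\end{definition}

The covering number $\cN_\infty(\cF,x_{1:n},\delta)$ is the least size of a set $V\subseteq\cY^n$ such that every $f\in\cF$ has some $v\in V$ with $\max_t\fc(f(x_t),v_t)\le\delta$. We need a version of \cite[Lemma~1]{JPR25} with $n/d$ in place of $n$. It follows from the halving argument of \cite{AHHM21}.

\begin{lemma}\label{lem:upper}
If $|\cY|=K$, $n\ge d\ge1$ and $\gd(\cF,\alpha)\le d$, then
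\[
\log\cN_\infty(\cF,x_{1:n},\alpha)\le 3d\log^2(enK/d).
\]
\end{lemma}

The next definition describes a perturbed binary class in combinatorial terms.

\begin{definition}[Tagged Class]
A tagged class with $M$ tags is a class with labels in $\{0,1\}\times[M]$. The two components of a label are its \emph{bit} and its \emph{tag}. We write $\Pi(\cF)$ for the number of binary functions obtained from $\cF$ by erasing tags. We write $\gd(\cF)$ for the largest size of a set that is shattered exactly, using at each point one target with bit $0$ and one with bit $1$.
\end{definition}

Fix any $\eta\in(0,1)$. Place distinct labels at distance $\eta$ if their bits agree, and at distance $1$ otherwise. For all $\alpha,\delta\in(\eta,1)$ and $\cX=\{x_1,\dots,x_n\}$, this metric gives
\begin{equation}\label{eq:twocluster}
\gd(\cF,\alpha)=\gd(\cF)\qquad\text{and}\qquad\cN_\infty(\cF,x_{1:n},\delta)=\Pi(\cF).
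\end{equation}
Lower bounds for tagged classes therefore hold at every ratio $\delta/\alpha$. Here is the construction outlined in the introduction.

\begin{lemma}\label{lem:hash}
Let $k\ge1$ and $2\le q\le2^k$ be integers. There is a tagged class $\cF=\{f_z:z\in[q]^k\}$ on $[k]\times[q]$, with $2^{13k}$ tags, such that $\gd(\cF)\le1$ and the bit of $f_z(i,u)$ is $\mathbf 1\{z_i=u\}$.
\end{lemma}

Its entropy $k\log q$ is proportional to the \emph{product} of two logarithms, that of the number of tags and that of the block size. Taking independent copies answers our question.

\begin{theorem}\label{thm:patterns}
Let $\Phi(n,M,d)$ be the maximum of $\log\Pi(\cF)$ over tagged classes on $n$ points with $M$ tags and $\gd(\cF)\le d$. For all $n\ge d\ge1$ and $M\ge1$,
\[
\frac{d}{500}\log^2\min\{M,n/d\}\ \le\ \Phi(n,M,d)\ \le\ 3d\log^2(2enM/d).
\]
In particular, if $n\ge2d$ and $(n/d)^{1/A}\le M\le(n/d)^A$, then $\Phi(n,M,d)=\Theta(d\log^2(n/d))$, with constants depending only on $A\ge1$.
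\end{theorem}

Appendix~\ref{app:integer} proves the two lemmas and the theorem.

\subsection{Real-Valued Functions}\label{sec:real}

We now take $\cY=[-1,1]$ and $\fc(a,b)=|a-b|$. Rounding turns Lemma~\ref{lem:upper} into a slightly sharper form of \eqref{eq:known}.

\begin{proposition}\label{prop:upper}
If $0<\beta\le1$, $n\ge d\ge1$ and $\gd(\cF,\alpha,\beta)\le d$, then
\[
\log\cN_\infty(\cF,x_{1:n},\alpha+\beta)\le3d\log^2\Big(\frac{2en}{d\beta}\Big).
\]
\end{proposition}

In the other direction, tags can be stored in low-order digits.

\begin{lemma}\label{lem:embed}
Let $\cF$ be a tagged class with $M$ tags, and let $0<3\beta M\le\alpha\le1/3$. Form $\cF_\beta$ by replacing each label $(\sigma,j)$ with the number $\sigma-3\beta(j-1)$. Then labels with bit $0$ are sent into $(-\alpha,0]$, labels with bit $1$ are sent into $(1-\alpha,1]$, and $\gd(\cF_\beta,\alpha,\beta)\le\gd(\cF)$.
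\end{lemma}

\begin{theorem}\label{thm:real}
Let $n\ge d\ge1$ and $0<3\beta\le\alpha\le1/3$, and put $\Lambda=\min\{\alpha/(3\beta),\,n/d\}$. There is a class $\cF$ on $n$ points, with all values within $\alpha$ of $\{0,1\}$, such that
\[
\gd(\cF,\alpha,\beta)\le d\qquad\text{and}\qquad\log\cN_\infty(\cF,x_{1:n},1/3)\ge\frac d{500}\log^2\Lambda.
\]
\end{theorem}

For example, let $d\le\sqrt n$, $1/n\le\alpha\le1/4$ and $\beta=\alpha/(40n)$. The worst-case entropy is then $\Theta(d\log^2n)$ at \emph{every} radius from $\alpha+\beta$ to $1/3$. So the $\log^{1+\eps}n$ bound of Rudelson and Vershynin \cite{RV06} has no analogue for the gapped dimension at this precision. Theorem~\ref{thm:real} says nothing beyond the trivial bound when $\alpha/\beta$ is constant, and we do not treat that regime.

The second logarithm also survives in $L_2$. Let $\cN_2(\cF,\delta)$ be the supremum, over finitely supported probability measures $P$, of the covering number of $\cF$ in $L_2(P)$ at radius $\delta$. Mendelson and Vershynin \cite{MV03} proved $\log\cN_2(\cF,\delta)=O(\vc(\cF,c\delta)\log(2/\delta))$ for an absolute constant $c>0$. For the gapped dimension the order is different.

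\begin{corollary}\label{cor:l2}
Let $\alpha>0$ be smaller than an absolute constant, and let $8\alpha\le\delta\le\sqrt\alpha$. For every $d\ge1$,
\[
\sup\big\{\log\cN_2(\cF,\delta):\ \gd(\cF,\alpha,\alpha^2)\le d\big\}=\Theta\big(d\log^2(1/\alpha)\big).
\]
\end{corollary}

The proofs for this subsection are in Appendix~\ref{app:real}.

\subsection{Comparison to Fat-Shattering Dimension}\label{sec:fat}

\begin{definition}[Fat-Shattering Dimension \cite{KS94}]
The dimension $\vc(\cF,\alpha)$ is the largest $D$ for which there are points $x_{1:D}$ and levels $s_{1:D}\in[-1,1]^D$ such that each $\eps\in\{-1,1\}^D$ admits an $f^\eps\in\cF$ with $\eps_t(f^\eps(x_t)-s_t)\ge\alpha/2$ for all $t$.
\end{definition}

With $d=\gd(\cF,\alpha,\beta)$, it is known that $\vc(\cF,3(\alpha+\beta))\le288\,d\log^2(384d/\beta)$ and that one logarithmic factor is needed \cite[Propositions~3 and~4]{JPR25}. Theorem~\ref{thm:patterns} removes both the loss in scale and the $d$ inside the logarithm.

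\begin{proposition}\label{prop:compare}
For $\alpha>0$ and $0<\beta\le1$, we have $\vc(\cF,\alpha)=O\big(\gd(\cF,\alpha,\beta)\log^2(e/\beta)\big)$.
\end{proposition}

One might expect a single logarithm here, since the pseudo-dimension of a class with $K$ labels is at most $O(\log K)$ times its Natarajan dimension \cite{BCHL95}. Lemma~\ref{lem:hash} is consistent with this, because its patterns have VC dimension only $k$. A different construction shows that a single logarithm is not enough.

\begin{lemma}\label{lem:cube}
For every integer $m\ge6$ there is a tagged class $\cF$ with $2^m$ tags, on
\[
D\ge\frac m{12}\big(\log_2(m/3)\big)^{1/3}
\]
points, such that $\Pi(\cF)=2^D$ and $\gd(\cF)\le1$.
\end{lemma}

For large $m$, a tag is now too short to reveal most of the other bits, so the mechanism of Lemma~\ref{lem:hash} is unavailable. Instead, for any two points, the \emph{product} of their bits is the \emph{sum} modulo $2$ of a function of one tag and a function of the other. This identity cannot hold at all four corners of a shattered pair.

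\begin{theorem}\label{thm:cube}
Let $d\ge1$, $0<\alpha\le1/3$ and $\beta>0$, and suppose that $m=\lfloor\log_2(\alpha/(3\beta))\rfloor\ge6$. There is a class $\cF$ with
\[
\gd(\cF,\alpha,\beta)\le d\qquad\text{and}\qquad\vc(\cF,2/3)\ge\frac{dm}{12}\big(\log_2(m/3)\big)^{1/3}.
\]
\end{theorem}

Thus, for fixed $\alpha\le1/3$ and $\beta\to0$, the largest ratio $\vc(\cF,\alpha)/\gd(\cF,\alpha,\beta)$ lies between constant multiples of $\log(1/\beta)\,(\log\log(1/\beta))^{1/3}$ and $\log^2(1/\beta)$. Its exact order remains open. See Appendix~\ref{app:fat} for the proofs.

\subsection{Tight Bounds for Offset Rademacher Complexity and Transductive Regression}\label{sec:offset}

For $\cF\subseteq[-1,1]^\cX$ and independent uniform signs $\eps_t$, the worst-case offset Rademacher complexity is
\[
\cR_n(\cF)=\sup_{x_{1:n}\in\cX^n}\ \sup_{\mu_{1:n}\in[-1,1]^n}\EE\sup_{f\in\cF}\sum_{t=1}^n\Big(2\eps_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2\Big).
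\]
The proof of \cite[Theorem~1]{JPR25} extracts a lower bound of order $d$ from a shattered set of size $d$. The complexity can be larger by two logarithmic factors.

\begin{theorem}\label{thm:offset}
Let $n,d,\alpha,\beta,\Lambda$ be as in Theorem~\ref{thm:real}, with $\Lambda\ge2^{64}$. There is a class $\cF$ with $\gd(\cF,\alpha,\beta)\le d$ and $\cR_n(\cF)\ge\frac d{500}\log^2\Lambda$.
\end{theorem}

\paragraph{Application: Transductive Regression} A forecaster who knows $x_{1:n}$ in advance predicts $\widehat y_t\in[-2,2]$ and then observes $y_t\in[-2,2]$, for $t=1,\dots,n$. The minimax regret is
\[
\cV_n(\cF)=\sup_{x_{1:n}}\ \inf_{\widehat y_1}\sup_{y_1}\cdots\inf_{\widehat y_n}\sup_{y_n}\Big[\sum_{t=1}^n(\widehat y_t-y_t)^2-\inf_{f\in\cF}\sum_{t=1}^n(f(x_t)-y_t)^2\Big].
\]
By \cite[Lemma~2]{JPR25}, $\cV_n(\cF)\ge\cR_n(\cF)$. Aggregating over a cover gives a bound that matches Theorem~\ref{thm:offset}.

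\begin{corollary}\label{cor:regret}
Let $d\ge1$, $n\ge2^{64}d$, $\alpha=d/n$ and $\beta=\alpha^2/3$. Over all classes with $\gd(\cF,\alpha,\beta)\le d$, the suprema of $\cR_n(\cF)$ and of $\cV_n(\cF)$ are both
\[
\Theta\big(d\log^2(n/d)\big).
\]
If $d\le\sqrt n$, the same holds with $\beta=\alpha/(40n)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:offset}.

\section{Comparison to the Sequential Case}\label{sec:seq}

The sequential gapped dimension of \cite{JPR25} allows the $t$-th point and its two targets to depend on the first $t-1$ selections. Neither of our phenomena occurs for it. Applying \cite[Lemma~3]{JPR25} to a tree with constant levels shows that a tagged class of sequential gapped dimension $d$ has at most $(2enM)^d$ patterns. Moreover, the sequential gapped and fat-shattering dimensions differ by at most one logarithmic factor, up to a constant change of scale \cite[Propositions~6 and~7]{JPR25}.

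Both of our constructions exploit the requirement that the same two targets be used at a point, whatever is selected elsewhere. The difference between the exponent $2$ in the non-sequential covering bound of \cite{JPR25} and the exponent $1$ in the sequential one is therefore inherent in the definitions.

\newpage
\appendix

\section{Missing Proofs in Section~\ref{sec:main}}\label{app}

We use two elementary facts. First, for a tagged class $\cF$ on $\cX$, let $\cF^{\otimes d}$ consist of the functions on $[d]\times\cX$ whose restriction to each copy of $\cX$ lies in $\cF$. The part of a shattered set lying in one copy is shattered by $\cF$. Hence
\begin{equation}\label{eq:product}
\gd(\cF^{\otimes d})\le d\cdot\gd(\cF),\qquad\Pi(\cF^{\otimes d})=\Pi(\cF)^d.
\end{equation}
Adding points at which all functions agree changes neither $\gd$ nor $\Pi$.

Second, for $\rho\ge1$ and $A\ge e$,
\begin{equation}\label{eq:solve}
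\rho\le5\log^2(A\rho)\quad\Longrightarrow\quad\rho=O(\log^2A).
\end{equation}
To see this, take square roots and use $\sqrt5\log\rho\le\sqrt\rho/2+O(1)$.

\subsection{Missing Proofs in Section~\ref{sec:integer}}\label{app:integer}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Restrict the domain to $\{x_1,\dots,x_n\}$. For $A\ge1$ and $m\ge0$, since $nA/d\ge1$,
\begin{equation}\label{eq:binomial}
\sum_{i\le m}\binom niA^i\le\Big(\frac{nA}d\Big)^m\sum_{i=0}^n\binom ni\Big(\frac dn\Big)^i\le e^d\Big(\frac{nA}d\Big)^m.
\end{equation}
A \emph{box} is a set of points together with, at each of them, an unordered pair of labels at distance at least $\alpha$. For $\cH\subseteq\cF$, let $S(\cH)$ count the boxes all of whose selections are realized by $\cH$. The empty box is counted whenever $\cH$ is nonempty. By \eqref{eq:binomial}, $S(\cF)\le(enK^2/d)^d$.

Write $\cH_{x,a}=\{h\in\cH:h(x)=a\}$. As in \cite{ABCH97,AB00}, if $\fc(a,b)\ge\alpha$ then
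\begin{equation}\label{eq:superadd}
S(\cH)\ge S(\cH_{x,a})+S(\cH_{x,b}).
\end{equation}
Indeed, a box realized by either subclass avoids $x$ and is realized by $\cH$. A box realized by both subclasses gives one more box of $\cH$, obtained by adding $x$ with the pair $\{a,b\}$.

Given $f\in\cF$, build $v\in\cY^n$ as follows, starting from $\cH=\cF$. At step $t$, let $v_t$ maximize $a\mapsto S(\cH_{x_t,a})$, with ties broken by a fixed rule. If $\fc(f(x_t),v_t)\ge\alpha$, make a \emph{correction}: replace $v_t$ by $f(x_t)$ and replace $\cH$ by $\cH_{x_t,f(x_t)}$. The resulting vector is within $\alpha$ of $f$ in every coordinate.

By \eqref{eq:superadd}, each correction at least halves $S(\cH)$. Also $S(\cH)\ge1$ throughout, because $f\in\cH$. With $L=\log(enK/d)\ge1$, there are thus at most $d\log_2(enK^2/d)\le3dL$ corrections. Their times and values determine $v$. By \eqref{eq:binomial}, the logarithm of the number of possible vectors $v$ is at most $d+3dL(L-1)\le3dL^2$.
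\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
\emph{The hashes.} For each unordered pair of distinct blocks $i,j\in[k]$ and each $u\in[q]$, let $h_{ij}(u)=h_{ji}(u)$ be an infinite string of fair bits, all independent. For $u\ne v$, let $\ell_{ij}(u,v)\ge1$ be the first position at which $h_{ij}(u)$ and $h_{ij}(v)$ differ.

Fix $i$ and $u\ne v$. The variables $\ell_{ij}(u,v)$, $j\ne i$, are independent, and each equals $s$ with probability $2^{-s}$. Hence $\EE(4/3)^{\ell_{ij}(u,v)}=2$. Markov's inequality and $(3/4)^3<1/2$ give
\[
\PP\Big(\sum_{j\ne i}\ell_{ij}(u,v)>12k\Big)\le2^{k-1}(3/4)^{12k}<2^{-3k}.
\]
There are at most $kq^2\le2^{3k}$ triples $(i,u,v)$. We can therefore fix the strings so that
\begin{equation}\label{eq:budget}
\sum_{j\ne i}\ell_{ij}(u,v)\le12k\qquad\text{for all $i$ and all $u\ne v$.}
\end{equation}

\emph{The tags.} If $z_i=u$, give $f_z(i,u)$ bit $1$ and a fixed tag. If $z_i\ne u$, give it bit $0$ and the tag consisting of
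\begin{itemize}
\item the value $z_i$;
\item for each $j\ne i$ in increasing order, the first $\ell_{ij}(u,z_i)$ bits of $h_{ij}(z_j)$.
\end{itemize}
By \eqref{eq:budget}, the second part can be padded with zeros to length $12k$, so $q2^{12k}\le2^{13k}$ tags suffice. At a given point $(i,u)$, the first part determines the lengths of the pieces in the second. Equal tags at that point thus have equal pieces.

\emph{No pair is shattered.} Suppose that distinct points $(i,u)$ and $(j,u')$ are shattered. For $\sigma,\sigma'\in\{0,1\}$, let $z^{\sigma\sigma'}$ index a function taking the target with bit $\sigma$ at $(i,u)$ and the target with bit $\sigma'$ at $(j,u')$. Since $z^{11}_i=u$ and $z^{11}_j=u'$, we must have $i\ne j$. Put
\[
v=z^{00}_i\ne u,\qquad v'=z^{00}_j\ne u',\qquad\ell=\ell_{ij}(u,v),\qquad\ell'=\ell_{ij}(u',v').
\]
The functions indexed by $z^{00}$ and $z^{01}$ have the same label at $(i,u)$, and $z^{01}_j=u'$. So $h_{ij}(v')$ and $h_{ij}(u')$ agree in their first $\ell$ bits, which means $\ell'>\ell$.

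Likewise, the functions indexed by $z^{00}$ and $z^{10}$ have the same label at $(j,u')$, and $z^{10}_i=u$. So $h_{ij}(v)$ and $h_{ij}(u)$ agree in their first $\ell'$ bits, which means $\ell>\ell'$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
The upper bound follows from \eqref{eq:twocluster} and Lemma~\ref{lem:upper} with $K=2M$.

For the lower bound, we show that for every real $\Lambda\in[1,n/d]$ there is a tagged class $\cG$ on $n$ points, with at most $\Lambda$ tags, such that
\begin{equation}\label{eq:lambda}
\gd(\cG)\le d\qquad\text{and}\qquad\log\Pi(\cG)\ge\frac d{500}\log^2\Lambda.
\end{equation}
The theorem is the case $\Lambda=\min\{M,n/d\}$.

Let $k=\lfloor(\log_2\Lambda)/13\rfloor$. If $k=0$, then $\log^2\Lambda<82$, and it suffices to take all binary functions on $d$ points, with a single tag. If $k\ge1$, take $\cG=\cF^{\otimes d}$, where $\cF$ is given by Lemma~\ref{lem:hash} with $q=2^k$. This class uses $2^{13k}\le\Lambda$ tags and $dk2^k\le d\Lambda\le n$ points. Since $k\ge(\log_2\Lambda)/26$, \eqref{eq:product} gives $\gd(\cG)\le d$ and
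\[
\log\Pi(\cG)=dk^2\log2\ge\frac{d\log^2\Lambda}{676\log2}\ge\frac d{500}\log^2\Lambda.
\]
In both cases, pad the domain to $n$ points with points at which all functions agree.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:real}}\label{app:real}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Divide $[-1,1]$ into $K=\lceil1/\beta\rceil\le2/\beta$ equal intervals, and round each value to the midpoint of its interval. Values move by at most $\beta$. A set that is $(\alpha,0)$-shattered by the rounded class is therefore $(\alpha,\beta)$-shattered by $\cF$. Also, an $\alpha$-cover of the rounded class is an $(\alpha+\beta)$-cover of $\cF$. Now apply Lemma~\ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
The stated ranges follow from $3\beta(M-1)<\alpha$. Distinct labels are sent to numbers more than $2\beta$ apart. So if a set is $(\alpha,\beta)$-shattered by $\cF_\beta$, each target is within $\beta$ of the image of exactly one label, and $\cF$ realizes every selection of these labels exactly. At each point, the two images differ by at least $\alpha-2\beta>3\beta(M-1)$. Hence the two labels have different bits.
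\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Take $\cG$ from \eqref{eq:lambda} and let $\cF=\cG_\beta$. Lemma~\ref{lem:embed} applies because $3\beta\Lambda\le\alpha$. Functions with different bit patterns differ by more than $2/3$ at some point, so $\cN_\infty(\cF,x_{1:n},1/3)\ge\Pi(\cG)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l2}]
\emph{Upper bound.} We use Dudley's sampling argument \cite{Dud78}. Fix $P$, and take a maximal subset of $\cF$ with pairwise $L_2(P)$ distances greater than $8\alpha$. It is a $\delta$-cover. Let $N$ be its size, and assume $\rho=(\log N)/d\ge1$, since otherwise there is nothing to prove.

Any two of its members satisfy $64\alpha^2<16\alpha^2+4P(|f-g|>4\alpha)$, so $P(|f-g|>4\alpha)>12\alpha^2$. Draw $n=\lceil\alpha^{-2}\log N\rceil\ge d$ independent points from $P$. Since $N^2e^{-12\alpha^2n}<1$, some sample separates every pair by more than $4\alpha\ge2(\alpha+\alpha^2)$. Proposition~\ref{prop:upper} then gives $\rho\le3\log^2(4e\rho/\alpha^4)$, and \eqref{eq:solve} applies.

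\emph{Lower bound.} Let $k=\lfloor\frac1{13}\log_2\frac1{3\alpha}\rfloor$, $q=2^k$ and $m=dk$. Take $d$ copies of the class in Lemma~\ref{lem:hash}, and apply Lemma~\ref{lem:embed} with $\beta=\alpha^2$. The resulting class has $\gd(\cF,\alpha,\alpha^2)\le d$ and is indexed by $[q]^m$. Let $P$ be uniform on its $mq$ points.

Two functions whose indices differ in $s$ blocks have squared distance at least $8s/(9mq)$. If they lie in one ball of radius $\delta\le\sqrt\alpha$, then $s\le9\alpha qm/2$, which is at most $m/2$ for small $\alpha$. A ball therefore contains at most $2^mq^{m/2}$ of the $q^m$ functions, and
\[
\log\cN_2(\cF,\delta)\ge dk(k/2-1)\log2=\Omega\big(d\log^2(1/\alpha)\big).\qedhere
\]
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:fat}}\label{app:fat}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $x_{1:D}$, $D\ge1$, be fat-shattered at scale $\alpha$, with levels $s_t$ and functions $f^\eps$. Round $f^\eps(x_t)$ toward $s_t$ to the nearest number of the form
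\[
s_t+\eps_t\big(\alpha/2+(j-1)\beta\big),\qquad j\in[M],\quad M=1+\lfloor2/\beta\rfloor\le3/\beta.
\]
This number lies in $[-1,1]$ and is within $\beta$ of $f^\eps(x_t)$. Record it as the label with bit $(1+\eps_t)/2$ and tag $j$. We obtain a tagged class $\cG$ with $\Pi(\cG)=2^D$.

At each point, labels with different bits represent numbers at least $\alpha$ apart. Hence $1\le\gd(\cG)\le d$, where $d=\gd(\cF,\alpha,\beta)$. We may assume $\rho=D/d\ge1$. Theorem~\ref{thm:patterns} gives $\rho\log2\le3\log^2(6e\rho/\beta)$, and \eqref{eq:solve} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
\emph{The domain.} Let $g\in\{1,2,4,\dots\}$ be the largest power of two with $3\cdot2^{g^3}\le m$. Put $a=g^2$ and $r=\lfloor m/(3\cdot2^{g^3})\rfloor\ge1$. The domain is
\[
\cX=[g]\times[r]\times\FF_2^{g\times a},\qquad D=|\cX|=gr2^{g^3}.
\]
We have $r2^{g^3}\ge m/6$ and $(2g)^3>\log_2(m/3)$, which gives the stated bound on $D$. Since $g$ is a power of two, $a$ divides $D$. Partition $\cX$ arbitrarily into $D/a$ ordered blocks of size $a$. For $z:\cX\to\FF_2$ and a block $B$, let $z_B\in\FF_2^a$ be the row vector of values of $z$ on $B$.

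For a row vector $y\in\FF_2^a$ and $l\in[g]$, let $E_l(y)$ be the $g\times a$ matrix whose $l$-th row is $y$ and whose other rows are zero. Define the row vector
\[
w_z(p,U,y)=\Big(z\big(l,p,U+E_l(y)\big)\Big)_{l\in[g]}\in\FF_2^g.
\]

\emph{The tags.} There is one function $f_z$ for every $z:\cX\to\FF_2$, and its bit at $x$ is $z(x)$. Thus $\Pi(\cF)=2^D$. Suppose that $x=(l,p,U)$ is the $j$-th point of the block $B$. The tag of $f_z(x)$ has three parts:
\begin{enumerate}
\item[(a)] the vector $z_B$;
\item[(b)] for every block $B'$, the vector $w_z\big(p,\,U+E_l(z_{B'}),\,z_{B'}\big)$;
\item[(c)] for every $p'\in[r]$ and $U'\in\FF_2^{g\times a}$, the $j$-th entry of the product $w_z(p',U',z_B)\,U'$.
\end{enumerate}
These parts take $a$, $gD/a$ and $r2^{g^3}$ bits, respectively. The total is $g^2+2r2^{g^3}\le3r2^{g^3}\le m$.

\emph{An identity.} Fix distinct points $x=(l,p,U)$ and $x'$, and now let $x'$ be the $j$-th point of the block $B$. For any $z$, put
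\[
y=z_B,\qquad U'=U+E_l(y),\qquad w=w_z(p,U',y).
\]
Since $U'+E_l(y)=U$, the $l$-th entry of $w$ is $z(x)$. Hence $wU+wU'=wE_l(y)=z(x)\,y$. Taking $j$-th entries,
\[
(wU)_j+(wU')_j=z(x)\,z(x').
\]
The vector $w$ is the entry for $B$ in part (b) of the tag at $x$, and $U$ and $j$ are fixed. So the first term is a function of the label $f_z(x)$. Part (a) of the tag at $x'$ gives $y$, and hence $U'$. Part (c) of the same tag then lists the second term, at the index $(p,U')$. So the second term is a function of the label $f_z(x')$. We conclude that there are $\FF_2$-valued maps $\varphi,\psi$, depending on $x$ and $x'$ only, such that
\begin{equation}\label{eq:parity}
\varphi(f_z(x))+\psi(f_z(x'))=z(x)\,z(x')\qquad\text{for all }z.
\end{equation}

\emph{No pair is shattered.} Suppose that $\{x,x'\}$ is shattered, and sum \eqref{eq:parity} over four functions realizing the four selections of targets. Each target occurs twice, so the left sides sum to $0$ in $\FF_2$. The pair $(z(x),z(x'))$ runs through $\FF_2^2$, so the right sides sum to $1$. This is a contradiction.
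\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Take $d$ copies of the class in Lemma~\ref{lem:cube}. Since $3\beta2^m\le\alpha$, Lemma~\ref{lem:embed} and \eqref{eq:product} give a real-valued class $\cF$ on $dD$ points with $\gd(\cF,\alpha,\beta)\le d$. All bit patterns occur. Values with bit $0$ are at most $0$, and values with bit $1$ exceed $2/3$. So the whole domain is fat-shattered at scale $2/3$, with all levels equal to $1/3$.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:offset}}\label{app:offset}

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
Let $k=\lfloor(\log_2\Lambda)/16\rfloor\ge4$, $q=2^k$, $M=2^{13k}$ and $\tau=k-2\ge k/2$. Take $d$ copies of the class in Lemma~\ref{lem:hash}, and add a point $x_0$ at which every function has label $(0,1)$. Since $M\le\Lambda$, Lemma~\ref{lem:embed} gives a real-valued class $\cF$ with $\gd(\cF,\alpha,\beta)\le d$. Its functions vanish at $x_0$. Elsewhere they differ from their bits by at most
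\[
3\beta M\le\alpha M/\Lambda\le2^{-3k}/3.
\]

Set $\mu_t=0$ for all $t$. Present each point other than $x_0$ exactly $\tau$ times. This takes $dkq\tau\le dk^22^k\le d\Lambda\le n$ rounds. Present $x_0$ in the remaining rounds, which contribute nothing.

First replace every value by its bit. The hot points of the $dk$ blocks can be chosen separately, and only they contribute to the offset sum. A hot point contributes $\sum_t(2\eps_t-1)$, summed over its $\tau$ rounds. This equals $\tau$ if all its signs are positive, and it is never less than $-3\tau$. A given block has no point with all signs positive with probability $(1-2^{-\tau})^q\le e^{-4}$. So the expected supremum for the binary class is at least
\[
dk\tau(1-4e^{-4})\ge0.46\,dk^2.
\]

The map $a\mapsto2\eps a-a^2$ is $4$-Lipschitz on $[-1,1]$. Restoring the perturbation therefore changes each offset sum by at most $4\cdot\frac13 2^{-3k}\cdot dk^22^k\le dk^2/192$. Since $k\ge(\log_2\Lambda)/20$, we obtain
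\[
\cR_n(\cF)\ge0.45\,dk^2\ge\frac d{500}\log^2\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
For both choices of $\beta$ we have $\Lambda=n/d$. In view of Theorem~\ref{thm:offset} and $\cR_n(\cF)\le\cV_n(\cF)$, it remains to bound $\cV_n(\cF)$ from above.

Given $x_{1:n}$, let $V\subseteq[-1,1]^n$ be the cover from Proposition~\ref{prop:upper}. For $y\in[-2,2]$, the map $a\mapsto\exp(-(a-y)^2/18)$ is concave on $[-1,1]$. The exponentially weighted average forecaster with learning rate $1/18$ therefore has regret at most $18\log|V|$ against $V$ \cite[Proposition~3.1]{CL06}. Replacing $f\in\cF$ by its approximation in $V$ changes each loss by at most $6(\alpha+\beta)$. Hence
\[
\cV_n(\cF)\le54\,d\log^2\Big(\frac{2en}{d\beta}\Big)+6n(\alpha+\beta).
\]
The second term is at most $12d$. The logarithm is $O(\log(n/d))$ when $\beta=\alpha^2/3$, and also when $\beta=\alpha/(40n)$ and $d\le\sqrt n$.
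\end{proof}

\end{document}
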